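# HIERARCHICAL BAYES CREDIBLE BALLS FOR A MULTIVARIATE NORMAL MEAN: EXACT THRESHOLDS FOR FREQUENTIST COVERAGE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Berger and Robert (1990) found hierarchical priors for a normal mean whose Bayes estimators are minimax whatever second stage prior is placed on the location. We show that the credible balls of these priors have a frequentist guarantee of the same generality, and we determine exactly how much inflation it requires. The setting is $X\sim\mathcal N_p(\theta,I_p)$, $p\ge3$, with Euclidean balls and an arbitrary superharmonic prior.

For every $M>1$ and $\alpha>0$ there is a credibility level, depending only on $M$ and $\alpha$, at which the credible ball centered at the posterior mean has coverage at least $1-\alpha$ for every $\theta$, once its radius is multiplied by $M$. For $M=1$ there is no such level: the worst-case coverage tends to zero as $p\to\infty$. If the center of the ball may be arbitrary, the threshold is $\sqrt2$ instead of $1$. In that case, for $M>\sqrt2$ and credibility $1-\varepsilon$, the worst-case noncoverage probability is $\varepsilon^{\beta+o(1)}$ with $\beta=(M^2-2)/(2M^2-2)$, as first $p\to\infty$ and then $\varepsilon\to0$.

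It follows that, over these priors, a fixed multiple of the posterior expected loss bounds the actual loss with high probability. The unbiased estimator of risk does not have this property.

*Key Words and Phrases:* Hierarchical Bayes; Superharmonic prior; Credible ball; Honest confidence set; Posterior expected loss; Unbiased estimator of risk.

## 1. INTRODUCTION

Let
$$X\sim\mathcal N_p(\theta,I_p),\qquad p\ge3,$$
and suppose that an estimate of $\theta$ is to be reported together with a statement of its accuracy. (A known covariance matrix reduces to this case if the prior and the distance are expressed in standardized coordinates.) Consider the hierarchical prior
$$\theta\mid\mu,t\sim\mathcal N_p(\mu,tI_p),\qquad t\mid\mu\sim g(t\mid\mu)\,dt,\qquad\mu\sim\nu,\tag{1.1}$$
where $g(\cdot\mid\mu)$ is nondecreasing on $(0,\infty)$, typically $g\equiv1$, and the marginal density $m$ of $X$ is finite. Berger and Robert (1990) proved that, under mild integrability conditions, the posterior mean $\delta$ is minimax for *every* $\nu$. Any opinion about the location of $\theta$ can therefore be used without a frequentist penalty. Two examples will be needed later.

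**Example 1 (competing linear models).** The mean is thought to lie near one of finitely many linear subspaces $H_j$, such as the coordinate subspaces of small dimension. Take $g\equiv1$, and let $\nu$ be a weighted sum of the Lebesgue measures on the $H_j$. □

**Example 2 (many competing guesses).** Take $g\equiv1$, and let $\nu$ be uniform on points $\mu_1,\dots,\mu_N$. Then $\delta$ is a multiple shrinkage estimator of George (1986). When $N$ is large, one of the guesses will fit the data well by chance. □

The other main concern of Berger and Robert was the report of accuracy. They compared the posterior expected loss $\rho(x)$, which is the trace of the posterior covariance matrix, with the unbiased estimator of risk
$$\hat R(x)=2\rho(x)-p+|x-\delta(x)|^2,$$
and preferred the posterior measure on the evidence of a special case. Since $\hat R-\rho=\Delta m/m\le0$ for these priors, $\rho$ is conservative on average. This says little about coverage, because a large average can come from rare samples. Our question is whether the posterior *confidence statements* are also valid for every $\nu$.

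The priors (1.1) are superharmonic, and we treat all superharmonic priors $\pi$. Write $\Pi_x$ for the posterior and $B(z,r)$ for a closed ball. Let $r_\varepsilon(x)$ be the smallest $r$ with $\Pi_x(B(\delta(x),r))\ge1-\varepsilon$. For an inflation factor $M\ge1$, define
$$\alpha_p(M,\varepsilon)=\sup_{\pi,\theta}P_\theta\{|\theta-\delta(X)|>Mr_\varepsilon(X)\},$$
$$\alpha_p^*(M,\varepsilon)=\sup_{\pi,\theta}P_\theta\{|\theta-z|>Mr\text{ for some ball with }\Pi_X(B(z,r))\ge1-\varepsilon\}.$$
The suprema are over all superharmonic $\pi$ and all $\theta\in\mathbb R^p$. The second quantity covers every way of choosing a credible ball, including the smallest one. Clearly $\alpha_p\le\alpha_p^*$, and both are nondecreasing in $\varepsilon$.

The main result, contained in Theorems 3.1, 4.2 and 5.2, is
$$\lim_{\varepsilon\to0}\sup_{p\ge3}\alpha_p(M,\varepsilon)=\begin{cases}0,&M>1,\\1,&M=1,\end{cases}\qquad
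\lim_{\varepsilon\to0}\sup_{p\ge3}\alpha^*_p(M,\varepsilon)=\begin{cases}0,&M>\sqrt2,\\1,&M\le\sqrt2.\end{cases}\tag{1.2}$$
Thus a one percent enlargement of the usual credible ball, at a suitable universal credibility level, is a 95% confidence set. This holds in every dimension $p\ge3$, at every $\theta$, and however badly $\nu$ is chosen. For $M>\sqrt2$ we also find the exact power of $\varepsilon$ at which $\alpha_p^*$ decays in high dimension.

Section 2 collects the properties of the posterior that are needed. Section 3 treats balls centered at $\delta$, and Section 4 treats arbitrary centers. Section 5 gives the lower bounds, compares $\rho$ with $\hat R$, and shows that the balls adapt in size in Example 1.

The use of superharmonicity for minimaxity goes back to Stein (1981) and George (1986); for recent work see Bhagwat, Strawderman and George (2026). Confidence sets and loss estimates for particular shrinkage rules appear in Berger (1980), Casella and Hwang (1983), and Lu and Berger (1989). That credible balls can have poor coverage was shown by Cox (1993), Freedman (1999), and Szabó, van der Vaart and van Zanten (2015b). The positive results for adaptive credible balls known to us concern specific priors, use a large inflation factor, and restrict $\theta$ by a polished tail or excessive bias condition; see Szabó, van der Vaart and van Zanten (2015a), van der Pas, Szabó and van der Vaart (2017), and Castillo and Szabó (2020). Adaptive balls that need no such condition have been built by testing or risk estimation, as in Li (1989), Baraud (2004), Cai and Low (2006), Robins and van der Vaart (2006), Szabó, van der Vaart and van Zanten (2015b), and Belitser and Nurushev (2019).

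Our tilting arguments are in the spirit of stability arguments for spin glasses (Aizenman and Contucci, 1998; Panchenko, 2013), although no result from that theory is used. The lower bounds adapt the random energy model of Derrida (1981) and Ruelle (1987).

## 2. THE POSTERIOR DISTRIBUTION

### 2.1 CONSEQUENCES OF SUPERHARMONICITY

A density $\pi:\mathbb R^p\to(0,\infty]$ is *superharmonic* if it is lower semicontinuous, is not identically infinite, and is at each point at least its average over any sphere centered there. It is then locally integrable, and its spherical averages about any point are finite and nonincreasing in the radius (Armitage and Gardiner, 2001, Chapter 3). In particular the posterior exists and has all moments.

Let $\phi_t$ be the $\mathcal N_p(0,tI_p)$ density. A nondecreasing $g$ is a mixture of indicators of half-lines $(t_0,\infty)$, and $\int_{t_0}^\infty\phi_t\,dt$ is a multiple of the Newtonian potential of $\mathcal N_p(0,t_0I_p)$. Hence (1.1) is a Newtonian potential, and so is superharmonic.

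The class of priors is translation invariant, so **we take $\theta=0$ throughout Sections 2–4**. We write $\vartheta$ for the variable of the posterior, $\gamma$ for the law of $X$, and $E$ for expectation under $\gamma$. Put
$$\lambda=\log(1/\varepsilon),\qquad U(x)=P(\chi_p^2\le|x|^2),\qquad u=u(x,\vartheta)=x\cdot\vartheta-\tfrac12|\vartheta|^2=\tfrac12(|x|^2-|x-\vartheta|^2).$$
Thus $\Pi_x\propto e^u\pi$, and $U(X)$ is uniform on $(0,1)$. By Lemma 1 of Laurent and Massart (2000),
$$U(x)>e^{-s}\quad\text{implies}\quad|x|^2\ge p-2\sqrt{ps}.\tag{2.1}$$
The letters $C$ and $c$ denote positive constants that depend only on $M$ unless otherwise stated.

**LEMMA 2.1.** *Let $\pi$ be superharmonic.*

*(i) Under $\Pi_x$, $|x-\vartheta|^2$ is stochastically smaller than $\chi^2_p$. In particular $\Pi_x(u\ge0)\ge U(x)$.*

*(ii) For every ball $B$ of radius $r$ and every $\tau\in(0,1)$,*
$$\Pi_x(B^c)\ge P(\tau\chi_p^2>r^2)\int(1-\tau)^{p/2}e^{\tau|x-\vartheta|^2/2}\,\Pi_x(d\vartheta).$$

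*Proof.* The density of $|x-\vartheta|$ with respect to the $\chi_p$ law is proportional to the spherical average of $\pi$ about $x$. This is nonincreasing, which proves (i).

For (ii), let $t=\tau/(1-\tau)$. Insert $\pi\ge\pi*\phi_t$ in $m(x)\Pi_x(B^c)=\int_{B^c}\phi_1(x-v)\pi(v)\,dv$, and use
$$\phi_1(x-v)\phi_t(v-\vartheta)=\phi_{1+t}(x-\vartheta)\,\phi_\tau\big(v-\vartheta-\tau(x-\vartheta)\big).$$
By Anderson's inequality, the integral of the last factor over $v\in B^c$ is at least $P(\tau\chi_p^2>r^2)$. Finally, $\phi_{1+t}(y)/\phi_1(y)=(1-\tau)^{p/2}e^{\tau|y|^2/2}$. □

Fix $M>1$. Call $B=B(z,r)$ *credible at $x$* if $\Pi_x(B)\ge1-\varepsilon$, and *remote* if $|z|>Mr$. Noncoverage means that a credible ball is remote. Every point $\vartheta$ of a remote ball satisfies
$$(M-1)r\le(1-M^{-1})|z|\le|\vartheta|\le2|z|,\qquad\vartheta\cdot z\ge(1-M^{-2})^{1/2}|\vartheta||z|.\tag{2.2}$$
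A remote ball lies inside a remote ball with rational center and radius. So the event defining $\alpha_p^*$ is measurable, and on it a remote credible ball $B(x)$ can be chosen measurably.

**LEMMA 2.2.** *If $M>1$ and $p\le\lambda$, then $\alpha_p^*(M,\varepsilon)\le P\{\chi_p\ge(M-1)\sqrt{\lambda/2}-\sqrt{2p}\}$.*

*Proof.* Let $B(z,r)$ be remote and credible at $x$. Lemma 2.1(ii) with $\tau=1/2$ gives $\varepsilon\ge2^{-p/2}P(\chi_2^2>2r^2)\ge e^{-p/2-r^2}$, so $r^2\ge\lambda/2$. By Lemma 2.1(i), $B(x,\sqrt{2p})$ has posterior probability at least $1/2$, so it meets $B(z,r)$. Now apply (2.2). □

### 2.2 THE SCALE OF A REMOTE CREDIBLE BALL

It is convenient to discount the points whose likelihood is below that of the true mean. Fix $\kappa\in(0,\frac12]$, write $u^-=\max(-u,0)$, and define
$$f_x(\vartheta)=e^{u-\kappa u^-},\qquad F(x)=\int f_x(\vartheta)\pi(\vartheta)\,d\vartheta,\qquad\tilde\Pi_x(d\vartheta)=\frac{f_x(\vartheta)\pi(\vartheta)\,d\vartheta}{F(x)}.$$
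By Lemma 2.1(i),
$$\tilde\Pi_x(d\vartheta)\le U(x)^{-1}e^{-\kappa u^-}\,\Pi_x(d\vartheta).\tag{2.3}$$
Let $D=D(x)$ be the smallest median of $x\cdot\vartheta$ under $\tilde\Pi_x$. Given a ball $B$, put
$$G^\pm(x)=\{\vartheta\in B:\ u\ge-\lambda/\kappa,\ \pm(x\cdot\vartheta-D)\ge0\}.$$

**LEMMA 2.3.** *There are constants $C_0,C_1\ge2$, depending only on $M>1$, with the following property. Suppose that $\lambda\ge C_0$, $p\ge C_0\lambda\kappa^{-4}$, $U(x)>\sqrt\varepsilon$, and $B$ is remote and credible at $x$. Then*
$$\tilde\Pi_x(G^\pm)\ge1/4,\qquad\Pi_x(G^\pm)\ge U(x)/4.\tag{2.4}$$
*Moreover $D>0$, and the power of two $d$ with $d\le D<2d$ satisfies*
$$d\ge\max\{\sqrt{p\lambda}/C_1,\ \lambda/\kappa^2\},\qquad B\subset K_d:=\{|\vartheta|^2\le C_1d\}.\tag{2.5}$$

We call $d$ the *scale* of $x$.

*Proof.* By (2.3), $B^c$ and $\{u<-\lambda/\kappa\}$ each have $\tilde\Pi_x$-probability at most $\sqrt\varepsilon\le1/8$. This gives (2.4).

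Put $D'=D+\lambda/\kappa$. On $G^-$ we have $|\vartheta|^2\le2D'$. Hence, by (2.2), $r^2\le CD'$ and $B\subset\{|\vartheta|^2\le CD'\}$.

Suppose that $D'\le c\sqrt{p\lambda}$ with $c$ small, and take $\tau=\frac14\sqrt{\lambda/p}$. Then $r^2\le\tau p/2$, so $P(\tau\chi_p^2>r^2)\ge1/2$. By (2.1), the points of $G^-$ satisfy $|x-\vartheta|^2\ge|x|^2-2D\ge p-2\sqrt{p\lambda}$. Since $\log(1-\tau)\ge-\tau-\tau^2$, Lemma 2.1(ii) gives
$$\varepsilon\ge\tfrac18\sqrt\varepsilon\,\exp\{-p\tau^2/2-\tau\sqrt{p\lambda}\}=\tfrac18\varepsilon^{25/32}.$$
This is false for $\lambda\ge10$. So $D'>c\sqrt{p\lambda}$, which is at least $4\lambda/\kappa^2$ when $C_0$ is large. Then $D\ge3D'/4$ and $d\ge3D'/8$, and (2.5) follows. □

### 2.3 SEPARATION OF SCALES

The number of possible scales is not bounded uniformly in $p$, so a union bound over them will not suffice. The next two lemmas deal with this. Both rest on the identity
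$$\Pi_x(H')\,\Pi_{x'}(H)=\int_H\int_{H'}e^{(x-x')\cdot(v'-v)}\,\Pi_{x'}(dv')\,\Pi_x(dv).$$
Its left side is at most $1$. Therefore
$$\Pi_x(H)\ge e^{-s},\ \ \Pi_{x'}(H')\ge e^{-s}\quad\Longrightarrow\quad\inf_{v\in H,\,v'\in H'}(x-x')\cdot(v'-v)\le2s.\tag{2.6}$$

**LEMMA 2.4.** *For $s,w>0$, the set of $x$ at which both $\Pi_x(x\cdot\vartheta\le w)$ and $\Pi_x(x\cdot\vartheta\ge2w)$ are at least $e^{-s}$ has $\gamma$-measure at most $2s\sqrt p/w$.*

*Proof.* Suppose that $x'$ and $x=bx'$ are in the set, with $b>1$. Apply (2.6) with $H=\{x\cdot v\le w\}$ and $H'=\{x'\cdot v'\ge2w\}$, to get $(b-1)w\le2s$. So on each ray the set confines $\log|x|$ to an interval of length $2s/w$. The variable $\log|X|$ is independent of $X/|X|$, and its density is at most $\sqrt p$ by Stirling's formula. □

**LEMMA 2.5.** *Let $s\ge1$, and let $d$ range over a set of powers of two with $d\ge s$. For each $d$, let $A_d$ be a set of points $x$ at which both $K_d\cap\{x\cdot\vartheta\le2d\}$ and $K_d\cap\{x\cdot\vartheta\ge d\}$ have $\Pi_x$-probability at least $e^{-s}$. Let $O$ be $\mathbb R^p$ or a ball centered at $0$. Let $Y_d\subset O$ be measurable, with each of its points within $s/\sqrt d$ of a point of $A_d$. Then*
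$$\sum_d\gamma(Y_d)\le C\gamma(O)+\sum_d\min\{\gamma(O),\ s\sqrt p/d\}.$$

*Proof.* Let $Z_d=(1+s/d)^{-1}Y_d$, a subset of $O$. By Pinsker's inequality, the laws of $X$ and $(1+a)X$ are within $a\sqrt p$ in total variation. So $\gamma(Y_d)\le\gamma(Z_d)+\min\{\gamma(O),s\sqrt p/d\}$. It remains to show that $Z_d$ and $Z_{d'}$ are disjoint when $R=d'/d$ exceeds a constant.

Suppose that $z$ is in both. Then $(1+s/d)z$ is within $s/\sqrt d$ of some $x\in A_d$, and $(1+s/d')z$ is within $s/\sqrt{d'}$ of some $x'\in A_{d'}$. Take any $v\in K_d$ with $x\cdot v\le2d$ and any $v'\in K_{d'}$ with $x'\cdot v'\ge d'$. For large $R$,
$$z\cdot v\le2d+s\sqrt{C_1}\le2C_1d,\qquad z\cdot v'\ge\tfrac12(d'-s\sqrt{C_1})\ge d'/4.$$
Also $x-x'$ is within $2s/\sqrt d$ of $(s/d-s/d')z$. Hence
$$(x-x')\cdot(v'-v)\ge s\big(R/8-2C_1-4\sqrt{C_1R}\big),$$
which contradicts (2.6) for large $R$. □

## 3. BALLS CENTERED AT THE POSTERIOR MEAN

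**THEOREM 3.1.** *For every $M>1$ and $\alpha>0$ there is an $\varepsilon>0$ such that*
$$P_\theta\{|\theta-\delta(X)|\le Mr_\varepsilon(X)\}\ge1-\alpha$$
*for every $p\ge3$, every superharmonic prior, and every $\theta\in\mathbb R^p$.*

The idea is to tilt the posterior toward the true mean $0$, by an amount small enough that it stays essentially inside the credible ball. Let $\bar\delta$ be the tilted mean. With high probability the tilted variance is nearly at least $|\bar\delta|^2$, and $\bar\delta$ is nearly orthogonal to $\delta-\bar\delta$. Then $r_\varepsilon^2$ is nearly at least $|\bar\delta|^2+|\delta-\bar\delta|^2\approx|\delta|^2$.

We use two identities for a bounded Lipschitz vector field $v$ with Jacobian matrix $\nabla v$. If $N=x\cdot v-\operatorname{div}v$ and $h$ is bounded and Lipschitz, then
$$E[v\cdot\nabla h]=E[hN],\qquad EN^2=E\big[|v|^2+\operatorname{tr}(\nabla v)^2\big]\le E\big[|v|^2+\|\nabla v\|_F^2\big].\tag{3.1}$$
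The first is Stein's identity. The second is Theorem 2.1 of Bellec and Zhang (2021).

*Proof.* Fix an integer $n\ge1$ and take $\kappa=1/2$. We show that, as $\lambda\to\infty$,
$$\sup_{p\ge16C_0\lambda}\alpha_p(M,\varepsilon)\le Cn^{-1/2}+o(1).\tag{3.2}$$
All $o(\cdot)$ terms may depend on $M$ and $n$, but they are uniform in $p$, $\pi$, $d$ and $x$.

This suffices. Choose $n$ and then $\varepsilon_0$ so that (3.2) is below $\alpha$. By monotonicity in $\varepsilon$, the theorem holds for $\varepsilon\le\varepsilon_0$ and $p\ge16C_0\log(1/\varepsilon_0)$. Lemma 2.2 handles the finitely many remaining $p$, after $\varepsilon$ is decreased.

*Step 1: removal of exceptional samples.* Discard $x$ if $U(x)\le\lambda^{-1/2}$. Discard it also if, for some power of two $w\ge\sqrt{p\lambda}/(2C_1)$, both $\Pi_x(x\cdot\vartheta\le w)$ and $\Pi_x(x\cdot\vartheta\ge2w)$ are at least $p/w^2$. By Lemma 2.4, the discarded set has probability $O(\lambda^{-1/2}\log\lambda)$.

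Let $A_d$ be the set of remaining $x$ of scale $d$ at which $B=B(\delta(x),r_\varepsilon(x))$ is remote. For $x\in A_d$, (2.1) and (2.5) give
$$|x|^2\ge p-o(d),\qquad\sqrt p=o(d).\tag{3.3}$$
By (2.4), $\Pi_x(G^\pm)\ge\lambda^{-1/2}/4$. For large $\lambda$ this exceeds $p/w^2$ for all the above $w$. Therefore
$$\Pi_x(x\cdot\vartheta\le d/2)=o(1),\qquad\Pi_x(x\cdot\vartheta\ge2w)\le p/w^2\quad(w=2d,4d,\dots).\tag{3.4}$$
For these $w$, if $|\vartheta|^2>8w$ and $x\cdot\vartheta<2w$ then $|x-\vartheta|^2\ge p+3w$. So Lemma 2.1(i), Chebyshev's inequality and (3.4) give $\Pi_x(|\vartheta|^2>8w)\le2p/w^2$. Summing over $w$,
$$\int|\vartheta|^2\,\Pi_x(d\vartheta)\le Cd.\tag{3.5}$$

*Step 2: the tilted mean.* Fix $d$ with $A_d$ nonempty, and let $\psi(x)=\log\int_{K_d}e^{u(x,\vartheta)}\pi(\vartheta)\,d\vartheta$. This function is smooth and convex. Its gradient and Hessian are the mean and covariance matrix of $\Pi_x(\cdot\mid K_d)$, so $|\nabla\psi|^2\le C_1d$ and $\operatorname{tr}\nabla^2\psi\le C_1d$ everywhere.

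Put $s_0=0$, $s_{i+1}=n(1+s_i)^2$ and $\eta_i=s_i/d$. For $0\le i\le n$, let $y_i(x)$ be the unique solution of $y+\eta_i\nabla\psi(y)=x$, and let $\delta_i(x)=\nabla\psi(y_i(x))$. This is the Moreau–Yosida regularization (Brézis, 1973). We have $\delta_i=\nabla\psi_i$, where $\psi_0=\psi$ and $\psi_i(x)=\min_y\{\psi(y)+|x-y|^2/(2\eta_i)\}$ for $i\ge1$. The bound on $\nabla\psi$ and implicit differentiation give
$$0\le\psi-\psi_i\le C_1s_i/2,\qquad\nabla\delta_i=V(I+\eta_iV)^{-1},\quad V=\nabla^2\psi(y_i).\tag{3.6}$$
In particular $\operatorname{div}\delta_i\le\operatorname{tr}V$, and $\|\nabla\delta_i\|_F^2\le C_1d^2/s_i$ for $i\ge1$.

For $i<j$, monotonicity of $\nabla\psi$ gives $(\delta_i-\delta_j)\cdot(\eta_j\delta_j-\eta_i\delta_i)\ge0$. Hence
$$\delta_j\cdot(\delta_i-\delta_j)\ge0,\qquad|\delta_i-\delta_j|^2\le|\delta_i|^2-|\delta_j|^2.\tag{3.7}$$
Define the cutoff $\xi(x)=(1-\sqrt{d/\lambda}\,\operatorname{dist}(x,A_d))_+$ and the set $Y_d=\{\xi>0\}$. By (3.7), $\sum_{i<n}|\delta_i-\delta_{i+1}|^2\le C_1d$. So there is an $i<n$ with
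$$E\big[\xi\,|\delta_i-\delta_{i+1}|^2\big]\le C_1d\,\gamma(Y_d)/n.\tag{3.8}$$
For this $i$, put $\bar\delta=\delta_{i+1}$ and
$$a(x)=(x\cdot\bar\delta-\operatorname{div}\bar\delta)_+,\qquad b(x)=\bar\delta\cdot(\delta_0-\bar\delta).$$
By (3.7), $b\ge0$.

*Step 3: $a$ and $b$ are small on average.* Apply (3.1) to $v=\xi\bar\delta$. Here $N=\xi(x\cdot\bar\delta-\operatorname{div}\bar\delta)-\bar\delta\cdot\nabla\xi$. Both $N$ and $\nabla v$ vanish almost everywhere off $Y_d$, and $|\bar\delta||\nabla\xi|\le Cd/\sqrt\lambda$. For large $\lambda$ we have $d\ge\lambda\ge s_n$. Then $EN^2\le Cd^2\gamma(Y_d)/s_{i+1}$, and the Cauchy–Schwarz inequality gives
$$E|N|\le Cd\,\gamma(Y_d)/\sqrt{s_{i+1}}.$$
The same bound follows for $E[\xi a]$. Next,
$$E[\xi b]=E[v\cdot\nabla(\psi-\psi_i)]+E[\xi\,\bar\delta\cdot(\delta_i-\delta_{i+1})].$$
By (3.1) and (3.6), the first term is at most $C_1s_iE|N|$. The second is controlled by (3.8). Since $(1+s_i)/\sqrt{s_{i+1}}=n^{-1/2}$, we obtain
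$$E[\xi(a+b)]\le Cn^{-1/2}d\,\gamma(Y_d).\tag{3.9}$$

*Step 4: $a+b$ is large on $A_d$.* Fix $x\in A_d$ and write $r=r_\varepsilon(x)$. Let $Q=\Pi_{y_{i+1}(x)}(\cdot\mid K_d)$. It has mean $\bar\delta$, and by (3.6) its total variance $\bar\rho$ satisfies
$$\bar\rho\ge\operatorname{div}\bar\delta\ge x\cdot\bar\delta-a.\tag{3.10}$$
The density of $Q$ with respect to $\Pi_x(\cdot\mid K_d)$ is proportional to $e^{-\eta_{i+1}\bar\delta\cdot\vartheta}$. Hence $Q\le2e^{2C_1s_n}\Pi_x$, with a factor that does not depend on $\lambda$.

By Lemma 2.1(i) and (3.3), $\int u^-\,dQ=o(d)$. Integrate the inequality $x\cdot\vartheta\ge\frac12|\vartheta|^2-u^-$ against $Q$. Then use $x\cdot\vartheta\ge-u^-$ together with the first part of (3.4). These give, respectively,
$$x\cdot\bar\delta\ge\tfrac12(|\bar\delta|^2+\bar\rho)-o(d),\qquad x\cdot\bar\delta\ge d/2-o(d).$$
Combining them with (3.10),
$$\bar\rho\ge|\bar\delta|^2-2a-o(d),\qquad\bar\rho\ge d/2-a-o(d).\tag{3.11}$$

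Since $\Pi_x(K_d^c)\le\varepsilon$, (3.5) and the Cauchy–Schwarz inequality give $|\delta-\delta_0|\le C\sqrt{\varepsilon d}$. Also $Q(B^c)=o(1)$ and $\delta\in K_d$. Therefore
$$r^2+o(d)\ge\int|\vartheta-\delta|^2\,dQ=\bar\rho+|\bar\delta-\delta|^2=\bar\rho+|\delta|^2-|\bar\delta|^2-2b+o(d).$$
By (3.11), this implies both $r^2\ge|\delta|^2-2a-2b-o(d)$ and $r^2\ge d/2-a-o(d)$. But $|\delta|^2>M^2r^2$, so
$$2a+2b+o(d)\ge(M^2-1)(d/2-a).$$
Thus $a+b\ge cd$ on $A_d$ when $\lambda$ is large.

*Step 5: summation over scales.* Since $\xi=1$ on $A_d$, Step 4 and (3.9) give $\gamma(A_d)\le Cn^{-1/2}\gamma(Y_d)$. By (2.4), Lemma 2.5 applies with $s=\sqrt\lambda$ and $O=\mathbb R^p$. Every scale is at least $\sqrt{p\lambda}/C_1$, so it gives $\sum_d\gamma(Y_d)\le C$. This proves (3.2). □

## 4. BALLS WITH AN ARBITRARY CENTER

### 4.1 A GEOMETRIC INEQUALITY

For $0<q<1$, a *$q$-cone* is a set $\{v:\ v\cdot e\ge\sqrt q\,|v|\}$, where $e$ is a unit vector. By (2.2), a remote ball lies in a $q$-cone with $q=1-M^{-2}$. The condition $M>\sqrt2$ says that this cone has half-angle less than $45^\circ$.

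**LEMMA 4.1.** *Let $\eta>0$, $\ell\ge0$ and $s\ge1$. Let $\sigma$ be a finite measure on a set $T\subset\{\ell\le|v|^2\le s/\eta\}$, and let $h:T\to(0,\infty)$ be measurable. Suppose that for each $\vartheta\in T$ there is a $q$-cone $W_\vartheta$ with*
$$h(\vartheta)\ge\int_Te^{\eta\vartheta\cdot v}\sigma(dv),\qquad h(\vartheta)\ge e^{\eta q\ell}\int_{T\setminus W_\vartheta}e^{\eta\vartheta\cdot v}\sigma(dv).\tag{4.1}$$
*Then $\int_Th^{-1}\,d\sigma\le13s^2e^{-\eta q\ell}$.*

*Proof.* By homogeneity we may assume $\sigma(T)=1$. Note that a set of positive measure with barycenter $\bar v$ contains a point $\vartheta$ with $\vartheta\cdot\bar v\ge|\bar v|^2$.

Let $T_t=\{h\le t\}$, and suppose $\sigma(T_t)>0$. Choose $\vartheta\in T_t$ with $\int_{T_t}\vartheta\cdot v\,\sigma(dv)\ge0$, and put $H=T_t\cap W_\vartheta$.

Suppose first that $\sigma(H)\le\sigma(T_t)/(2s)$. Then $\sigma(T_t\setminus H)\ge\sigma(T_t)/2$. Since $|\eta\vartheta\cdot v|\le s$, the average of $\eta\vartheta\cdot v$ over $T_t\setminus H$ is at least $-1$. Jensen's inequality and the second part of (4.1) give $t\ge e^{\eta q\ell}\sigma(T_t)/(2e)$.

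Otherwise $\sigma(H)>\sigma(T_t)/(2s)$. The barycenter $\bar v$ of $H$ has $|\bar v|^2\ge q\ell$, so some $\vartheta'\in H$ has $\vartheta'\cdot\bar v\ge q\ell$. Jensen's inequality and the first part of (4.1) give $t\ge h(\vartheta')\ge e^{\eta q\ell}\sigma(T_t)/(2s)$.

In both cases $\sigma(T_t)\le6st\,e^{-\eta q\ell}$. Also $h\ge e^{-s}$ and $\eta q\ell\le s$. Therefore
$$\int_Th^{-1}d\sigma=\int_{e^{-s}}^\infty\sigma(T_t)\frac{dt}{t^2}\le6se^{-\eta q\ell}\int_{e^{-s}}^{e^s}\frac{dt}t+e^{-s}\le13s^2e^{-\eta q\ell}.\qquad\square$$

### 4.2 THE COVERAGE BOUND

**THEOREM 4.2.** *Let $M>\sqrt2$ and*
$$\beta=\frac{M^2-2}{2(M^2-1)}.$$
*There are $C,c>0$, depending only on $M$, such that for $\lambda=\log(1/\varepsilon)\ge1$:*

*(i) $\alpha_p^*(M,\varepsilon)\le C\lambda^5\varepsilon^\beta$ for all $p\ge C\lambda^5$;*

*(ii) $\alpha_p^*(M,\varepsilon)\le C\varepsilon^c$ for all $p\ge3$.*

*Proof.* Put $q=1-M^{-2}$, so that $q>1/2$ and $\beta=1-1/(2q)$. We first prove that
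$$\alpha_p^*(M,\varepsilon)\le C\kappa^{-2}\lambda^3\varepsilon^{\beta-9\kappa}\qquad\text{if }0<\kappa\le\tfrac12,\ \lambda\ge C,\ p\ge C\lambda\kappa^{-4}.\tag{4.2}$$
The method is to draw $\vartheta$ from $\tilde\Pi_x$ and move $x$ to $x-\eta\vartheta$. This carries the noncoverage event into a set of much larger probability.

*Step 1: decomposition.* Discard the set $\{U\le\sqrt\varepsilon\}$, whose probability is at most $\varepsilon^\beta$. Consider a remaining $x$ with a remote credible ball $B(x)$ and scale $d$. The shells
$$S_i=\{i\kappa d\le|\vartheta|^2<(i+1)\kappa d\},\qquad0\le i\le C_1/\kappa,$$
cover $B(x)$. By (2.4), some $i$ satisfies
$$\tilde\Pi_x(G^+(x)\cap S_i)\ge\kappa/(8C_1).\tag{4.3}$$
For integers $0\le j\le\lambda/2$, let $A_{ijd}$ be the set of such $x$ that have scale $d$, satisfy (4.3), and have $e^{-j-1}<U(x)\le e^{-j}$.

Fix $i$, $j$ and $d$. Write $A=A_{ijd}$ and $S=S_i$, and put
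$$\lambda_j=\lambda-j-1,\qquad\ell=i\kappa d,\qquad d'=\max(d,\ell/2),\qquad\eta=\frac{\lambda_j}{2qd'}.$$
Using (2.5), we have
$$\eta\le\lambda/d\le\kappa^2,\qquad\eta q\ell\le\lambda_j,\qquad\eta|\vartheta|^2\le\eta\ell+\kappa\lambda\le3\lambda\quad(\vartheta\in S).\tag{4.4}$$
For $x\in A$, (2.3) gives
$$\tilde\Pi_x(B(x)^c)\le e^{-\lambda_j}\le e^{-\eta q\ell}.\tag{4.5}$$

*Step 2: change of variables.* Let $x\in A$, $\vartheta\in G^+(x)\cap S$ and $y=x-\eta\vartheta$. Since $x\cdot\vartheta\ge d\ge4\lambda$, we have $|y|\le|x|$. Also $|y-x|\le\sqrt{C_1}\,\lambda/\sqrt d$. The definition of $G^+$ gives $x\cdot\vartheta\ge d'-\lambda/\kappa$. Hence, by (4.4),
$$\frac{\phi_1(x)}{\phi_1(y)}=e^{-\eta x\cdot\vartheta+\eta^2|\vartheta|^2/2}\le e^{-\eta d'+2\kappa\lambda}.\tag{4.6}$$
Since $u(x,v)=u(y,v)+\eta\vartheta\cdot v$,
$$\big|\log f_x(v)-\log f_y(v)-\eta\vartheta\cdot v\big|\le3\kappa\lambda\qquad(v\in S).\tag{4.7}$$
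In particular $f_x(\vartheta)\le f_y(\vartheta)e^{\eta\ell+4\kappa\lambda}$.

For $y\in\mathbb R^p$, define
$$T_y=\{\vartheta\in S:\ y+\eta\vartheta\in A,\ \vartheta\in G^+(y+\eta\vartheta)\},$$
$$\sigma_y(dv)=f_y(v)\pi(v)\,dv,\qquad h_y(\vartheta)=e^{3\kappa\lambda}F(y+\eta\vartheta).$$
Let $Y_{ijd}=\{y:\sigma_y(T_y)>0\}$. Integrate (4.3) over $A$, and for each fixed $\vartheta$ substitute $x=y+\eta\vartheta$. By Fubini's theorem, (4.6) and (4.7),
$$\frac{\kappa}{8C_1}\gamma(A)\le e^{\eta\ell-\eta d'+9\kappa\lambda}\int_{Y_{ijd}}\Big(\int_{T_y}h_y^{-1}\,d\sigma_y\Big)\gamma(dy).$$

By (4.7) and (4.5), the triple $(T_y,\sigma_y,h_y)$ satisfies (4.1) with $s=3\lambda$, where $W_\vartheta$ is a $q$-cone containing $B(y+\eta\vartheta)$. So the inner integral is at most $117\lambda^2e^{-\eta q\ell}$. Moreover $\eta\{d'-(1-q)\ell\}\ge\eta d'(2q-1)=\beta\lambda_j$. Therefore
$$\gamma(A_{ijd})\le C\kappa^{-1}\lambda^2e^{9\kappa\lambda-\beta\lambda_j}\,\gamma(Y_{ijd}).\tag{4.8}$$

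*Step 3: summation.* Fix $i$ and $j$. Because $|y|\le|x|$, the sets $Y_{ijd}$ lie in $O=\{U\le e^{-j}\}$. Apply Lemma 2.5 with $s=\sqrt{C_1}\,\lambda$. Its hypotheses follow from (2.4) and (2.5) when the constant in (4.2) is large. It gives
$$\sum_d\gamma(Y_{ijd})\le Ce^{-j}(1+j+\log\lambda)\le C\lambda e^{-j}.$$
Now $\sum_je^{-j-\beta\lambda_j}\le C\varepsilon^\beta$, and $i$ takes at most $C/\kappa$ values. So (4.8) yields (4.2).

*Step 4: conclusion.* Bounded values of $\lambda$ are absorbed by the constants. Taking $\kappa=1/\lambda$ in (4.2) gives (i).

Taking $\kappa=\beta/20$ gives $\alpha_p^*\le Ce^{-\beta\lambda/2}$ whenever $p\ge C'\lambda$, for a constant $C'$. If $p\le c'\lambda$ with $c'$ small, Lemma 2.2 and the bound $P(\chi_p\ge\sqrt p+t)\le e^{-t^2/2}$ give $\alpha^*_p\le e^{-c\lambda}$. If $c'\lambda<p<C'\lambda$, use monotonicity in $\varepsilon$ and apply the first of these bounds with $p/C'$ in place of $\lambda$. This proves (ii). □

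## 5. SHARPNESS, ESTIMATED LOSS AND SIZE

### 5.1 SHARPNESS OF THE THRESHOLDS AND THE EXPONENT

**Example 2 (continued).** Let $\theta=0$, $\ell=p^{3/4}$ and $0<\zeta<1$. Draw $N=\lceil e^{\zeta^2\ell/2}\rceil$ guesses independently and uniformly from the sphere of radius $\sqrt\ell$. Let $\mu^*$ be the guess nearest to $X$, and put $v=(1-2\zeta)_+$. Probabilities below refer jointly to $X$ and the guesses. A lower bound on such a probability therefore holds for some fixed set of guesses.

Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit rate Poisson process, and put $S(\zeta)=\sum_{j\ge2}(\Gamma_1/\Gamma_j)^{1/\zeta}$. The next lemma is proved in Appendix I. □

**LEMMA 5.1.** *Fix $\zeta<\zeta'<1$ and $0<w<1$. As $p\to\infty$, the following hold on an event of probability at least $P\{S(\zeta')\le w\}-o(1)$, with $C$ an absolute constant.*

*(a) $|\delta-\mu^*|\le(2w+o(1))\sqrt\ell$, $\ \rho\le(v+Cw+o(1))\ell$, and $\hat R\le(1-2\zeta+Cw+o(1))\ell$.*

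*(b) Every $z$ with $|z|\le4\sqrt\ell$ is the center of a ball of squared radius $|z-\mu^*|^2+(v+o(1))\ell$ whose posterior probability is at least $1-w-o(1)$.*

*Moreover $P\{S(\zeta')\le w\}\ge c(\zeta')w^{\zeta'}$, and $P\{S(2\zeta)\le\zeta/4\}\to1$ as $\zeta\to0$.*

**THEOREM 5.2.** *Let $0<\varepsilon<1$. The following hold even if the suprema defining $\alpha_p$ and $\alpha_p^*$ are restricted to the priors of Example 2.*

*(i) $\alpha_p(1,\varepsilon)\to1$ and $\alpha_p^*(\sqrt2,\varepsilon)\to1$ as $p\to\infty$.*

*(ii) If $M>\sqrt2$ and $b>\beta$, then $\liminf_p\alpha_p^*(M,\varepsilon)\ge c(M,b)\,\varepsilon^b$.*

*(iii) If $M>1$ and $b>(1-M^{-2})/2$, then $\liminf_p\alpha_p(M,\varepsilon)\ge c(M,b)\,\varepsilon^b$.*

*Proof.* Take $\zeta<1/2$ and $w\le\varepsilon/2$, and work on the event of Lemma 5.1. For large $p$ the balls in (b) are credible.

The ball centered at $z=(1+v)\mu^*$ has $|z|^2/r^2\to(1+v)/v$. This limit always exceeds $2$. For $M>\sqrt2$, it exceeds $M^2$ exactly when $\zeta>\beta$. Taking $\beta<\zeta<\zeta'\le b$ and $w=\varepsilon/2$ proves (ii).

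For the center $\delta$, (a) and (b) give
$$\frac{|\delta|^2}{r_\varepsilon^2}\ge\frac{(1-2w)^2}{1-2\zeta+4w^2}-o(1).$$
If $\zeta>(1-M^{-2})/2$, the fraction exceeds $M^2$ when $w$ is a small multiple of $\varepsilon$. This proves (iii).

If $w=\zeta/4$, the fraction exceeds $1$. Taking $\zeta'=2\zeta$ and letting $\zeta\to0$ proves both parts of (i). □

Theorems 3.1, 4.2 and 5.2 establish (1.2). They also show that $\beta$ is the exact exponent for $\alpha^*_p$ in high dimension.

### 5.2 COMPARISON OF THE TWO MEASURES OF ACCURACY

**COROLLARY 5.3.** *Let $L=|\delta(X)-\theta|^2$.*

*(i) There are absolute constants $C,c>0$ such that $P_\theta(L>t\rho)\le Ct^{-c}$ for all $t\ge1$, all $p\ge3$, all superharmonic priors and all $\theta$.*

*(ii) For each $b<1/2$, the bound in (i) can be replaced by $C_bt^{-b}$ when $p\ge C_b\log^5t$. This is false for every $b>1/2$.*

*(iii) There is a $c>0$ such that, for all large $p$, some prior of Example 2 has $P_0\{\hat R<0,\ L\ge p^{3/4}/2\}\ge c$.*

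*Proof.* By Markov's inequality $r_\varepsilon^2\le\rho/\varepsilon$. Hence $P_\theta(L>t\rho)\le\alpha_p^*(M,M^2/t)$ for $t>M^2$. Theorem 4.2 now gives the upper bounds, because $\beta\to1/2$ as $M\to\infty$.

For the converse in (ii), apply Lemma 5.1(a) with $\zeta=1/2$, $\zeta'<b$, and $w$ a small multiple of $1/t$. For (iii), apply it with $\zeta=3/4$ and $w$ a small constant. □

Thus a fixed multiple of $\rho$ is an upper confidence bound for the loss, uniformly over superharmonic priors. By (iii), no fixed multiple of $\hat R_++\sqrt p$ is such a bound at confidence levels near one. This gives a frequentist reason for the preference that Berger and Robert expressed.

### 5.3 THE SIZE OF THE BALLS

Coverage would be of little interest if the balls were always large. The following bound shows that they are small when the prior information is right. Its proof, in Appendix II, uses the standard variational argument for mixtures of models (cf. Leung and Barron, 2006).

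**PROPOSITION 5.4.** *In Example 1, let $p\ge16$ and $d_j=\dim H_j\le p/2$. Choose $\Delta_j\ge d_j$ with $\sum_je^{-\Delta_j}\le1$, and give Lebesgue measure on $H_j$ the weight $(2\pi)^{-d_j/2}e^{-11\Delta_j}$. Then, for an absolute constant $C$ and all $\theta$,*
$$\varepsilon\,E_\theta r_\varepsilon^2\le E_\theta\rho\le C\Big[\min_j\{\operatorname{dist}^2(\theta,H_j)+\Delta_j\}+\sqrt p\Big].$$

For the coordinate subspaces of dimension $k\le p/2$ one may take $\Delta_j=1+2k\log(ep/k)$. With $M$ and $\varepsilon$ as in Theorem 3.1, the inflated ball is then honest over all of $\mathbb R^p$. Its expected squared radius is $O(k\log(ep/k)+\sqrt p)$ at means with $k$ nonzero coordinates. The first term is the order of the minimax estimation risk, and no honest ball can avoid the second (Li, 1989).

### 5.4 DISCUSSION

The results identify thresholds and an exponent, but they do not give practical numerical calibrations. In particular, the proof of Theorem 3.1 yields an extremely small $\varepsilon$. Some loss of level is unavoidable: by Theorem 5.2(iii), for each fixed $M$, uniform coverage $1-\alpha$ requires $\varepsilon=o(\alpha^2)$ as $\alpha\to0$.

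The exact exponent for balls centered at $\delta$ remains open. It is at most $(1-M^{-2})/2$, and for $M>\sqrt2$ it is at least $\beta$. We have not treated quadratic losses other than the invariant one, or ellipsoids shaped by the posterior covariance matrix.

## APPENDIX I

**The conditional posterior in Examples 1 and 2.** Let $g\equiv1$, and let $\nu$ be Lebesgue measure on an affine subspace $H$ of codimension $k\ge5$, possibly a single point. Let $x_H$ be the projection of $x$ on $H$, and let $P_H$ be the linear part of this projection. Put $s=|x-x_H|^2$ and $\tau=t/(1+t)$. The marginal density is $(2\pi)^{-k/2}I_k(s)$, where
$$I_k(s)=\int_0^1(1-\tau)^{k/2-2}e^{-(1-\tau)s/2}\,d\tau.$$
The posterior density of $\tau$ is proportional to the integrand, and
$$\vartheta\mid\tau,x\ \sim\ \mathcal N_p\big(x_H+\tau(x-x_H),\ P_H+\tau(I-P_H)\big).\tag{A1}$$

Write the density of $\tau$ as $e^{-\omega}$. Then $\omega''\ge(k-4)/2$, and the mode is $\hat\tau=(1-(k-4)/s)_+$. So $(\tau-\hat\tau)\omega'(\tau)\ge\frac12(k-4)(\tau-\hat\tau)^2$. Integration by parts gives $E[(\tau-\hat\tau)\omega'(\tau)\mid x]\le1$. Hence
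$$E[(\tau-\hat\tau)^2\mid x]\le2/(k-4).\tag{A2}$$

**Proof of Lemma 5.1.** With probability tending to one, $|X|^2=p+o(\ell)$. Condition on such a value $X=x$. The variables $x\cdot\mu_j$ are independent, with the symmetric log-concave density proportional to $(1-y^2/(\ell|x|^2))_+^{(p-3)/2}$. So $\Lambda(y)=-\log P(x\cdot\mu_1>y)$ is convex. From the density, $\Lambda(a\ell)/\ell\to a^2/2$ for each fixed $a>0$. By convexity, $\Lambda'(a\ell)\to a$.

Let $y_1>y_2>\dots>y_N$ be the ordered values of $x\cdot\mu_j$, so that $y_1=x\cdot\mu^*$. Since $\log N\sim\zeta^2\ell/2$, we have in probability
$$y_1/\ell\to\zeta,\qquad y_N/\ell\to-\zeta,\qquad\Lambda'(y_1)\to\zeta.$$
The squared distances $s_j=|x|^2+\ell-2y_j$ thus satisfy $s_1=p+(1-2\zeta+o(1))\ell$ and $s_j\le p+4\ell$. By (A2), given the $j$th guess,
$$E\tau^2\le C\ell^2/p^2\ \text{ for all }j,\qquad E(p\tau-v\ell)^2=o(\ell^2)\ \text{ for }j=1.\tag{A3}$$

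The derivative of $\log I_p(s)$ is $-(1-E\tau)/2$, which is $-\frac12+o(1)$ uniformly for $s\le p+4\ell$. Also $\Lambda(y_1)-\Lambda(y_j)\le\Lambda'(y_1)(y_1-y_j)$ by convexity. So, with probability tending to one, for all $j$,
$$\frac{I_p(s_j)}{I_p(s_1)}\le e^{-(1-o(1))(y_1-y_j)}\le e^{-\{\Lambda(y_1)-\Lambda(y_j)\}/\zeta'}.$$
The variables $e^{-\Lambda(y_j)}$ are uniform order statistics, so they are jointly distributed as $\Gamma_j/\Gamma_{N+1}$. Hence the posterior odds against $\mu^*$ are at most $w$ with probability at least $P\{S(\zeta')\le w\}-o(1)$. We work on this event.

By (A1), given a guess $\mu$ we can write $\vartheta=\mu+\tau(x-\mu)+\sqrt\tau Z'$, with $Z'$ standard normal and independent of $\tau$. By (A3), the middle term has mean square $O(\ell^2/p)=o(\ell)$, uniformly over the guesses. This gives the bound on $|\delta-\mu^*|$.

Given $\mu=\mu^*$, we have $\tau|Z'|^2=(v+o(1))\ell$ and $\sqrt\tau\,Z'\cdot(\mu^*-z)=o(\ell)$ in probability, with bounds uniform in $|z|\le4\sqrt\ell$. This gives (b).

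Given $\mu=\mu^*$, the means of $|\vartheta-\mu^*|^2$ and $x\cdot\vartheta$ are $(v+o(1))\ell$ and $(\zeta+v+o(1))\ell$. Given any other guess, both are at most $C\ell$ in absolute value. Hence
$$\rho\le(v+Cw+o(1))\ell,\qquad x\cdot\delta\ge(\zeta+v-Cw-o(1))\ell.$$
Substituting in $\hat R=2\rho+|\delta|^2-2x\cdot\delta+|x|^2-p$ completes the proof of (a).

It remains to prove the two statements about $S$. For $a\le1$, with probability $a/e$ the Poisson process has exactly one point in $[0,1]$ and that point is at most $a$. This event is independent of $\Sigma=\sum_{\Gamma_j>1}\Gamma_j^{-1/\zeta'}$, which has finite mean, and on it $S(\zeta')\le a^{1/\zeta'}\Sigma$. Taking $a$ to be a small multiple of $w^{\zeta'}$ gives the lower bound. Finally, for $\zeta<1/4$ we have $S(2\zeta)\le(\Gamma_1/\Gamma_2)^{1/(2\zeta)-2}S(1/2)$, which is almost surely $o(\zeta)$ as $\zeta\to0$. □

## APPENDIX II

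**Proof of Proposition 5.4.** The first inequality is Markov's. For the second it suffices to bound $E_\theta\int|\vartheta-\theta|^2\,d\Pi_X$. Put
$$Z=X-\theta,\quad T=(|Z|^2-p)_+,\quad b_j=\operatorname{dist}^2(\theta,H_j),\quad s_j=\operatorname{dist}^2(X,H_j),\quad k_j=p-d_j.$$
Note that $k_j-4\ge p/4$. Let $Y_j$ be the squared length of the projection of $Z$ on the span of $H_j$ and $\theta$. Expanding $s_j$ gives
$$\big|s_j-|Z|^2-b_j\big|\le b_j/2+2Y_j.\tag{A4}$$
Since $Ee^{Y_j/4}\le\sqrt2\,e^{\Delta_j}$, the variable $W=\max_j(Y_j-8\Delta_j)_+$ satisfies $Ee^{W/4}\le1+\sqrt2$.

The posterior of $(j,\tau)$ has density proportional to $e^{-\mathcal E}$ with respect to the subprobability measure $e^{-\Delta_j}d\tau$, where
$$\mathcal E(j,\tau)=10\Delta_j+\tfrac12\{(1-\tau)s_j-|Z|^2\}-\tfrac12(k_j-4)\log(1-\tau).$$
Use (A4) together with $-\log(1-\tau)\ge\tau+\tau^2/2$ and $\tau T/2\le p\tau^2/32+2T^2/p$. With $W'=W+2+2T^2/p$, this gives
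$$\mathcal E\ge\Delta_j+\frac{(1-\tau)b_j}4+\frac{p\tau^2}{32}-W'\ge\Delta_j+\frac{\min(b_j,p)}{128}-W'.\tag{A5}$$
Relative entropy with respect to a subprobability measure is nonnegative. So the posterior mean of $\mathcal E$ is at most $-\log\sum_j\int_0^1e^{-\mathcal E-\Delta_j}d\tau$. Keeping only one index $i$ and the range $\tau\le1/p$, we get
$$E[\mathcal E\mid X]\le11\Delta_i+b_i+Y_i+1+\log p.\tag{A6}$$

By (A1),
$$E[|\vartheta-\theta|^2\mid j,\tau,X]\le Y_j+\Delta_j+2b_j+2T+3p\tau.$$
By (A2) and (A4), $pE[\tau\mid j,X]\le C(b_j+Y_j+\Delta_j+T+\sqrt p)$. The prior given $j$ is superharmonic, so Lemma 2.1(i) also gives $E[|\vartheta-\theta|^2\mid j,X]\le4p+2T$. Therefore
$$E[|\vartheta-\theta|^2\mid j,X]\le C\{\min(b_j,p)+\Delta_j+W+T+\sqrt p\}.$$
Average over $j$ using (A5) and (A6), and then take expectations. Since $EW\le C$, $ET^2\le2p$ and $EY_i\le\Delta_i+1$, the result follows on minimizing over $i$. □
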